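# Capacity versus foresight in a multi-product manufacturing system: a cube root law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider ergodic production planning for $n$ products with Markov demand, a convex downward closed capacity set and the inventory cost $\sum_j c_j|x_j|$. The optimal average cost with capacity multiplied by $s$ is compared with that of a planner who has the original capacity but knows all future demand. For $2\le s\le c(n/\log n)^{1/3}$, the largest possible ratio is $n/s^3$, up to a factor $O(\log n)$ in either direction. Up to logarithms, multiplying capacity by $n^{1/3}$ always replaces a perfect forecast within a constant factor in cost, and in the worst case nothing less does.

2020 Mathematics Subject Classification. Primary 93E20, Secondary 90B30, 68W27.

## 1 Introduction

Our subject is the size of the constant $\lambda$ in the ergodic Bellman equation

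$$\lambda=F(\nabla v(x,i))-z(i)\cdot\nabla v(x,i)+Av(x,i)+h(x),\qquad x\in\mathbb R^n,\ i\in Z. \tag{1}$$

In (1), $A$ generates an irreducible Markov chain $i(t)$ on a finite set $Z$, $z(i)\in\mathbb R^n_+$, and

$$F(\xi)=\min_{p\in K}p\cdot\xi,\qquad h(x)=\sum_{j=1}^n c_j|x_j|,\quad c_j>0. \tag{2}$$

The *capacity set* $K\subset\mathbb R^n_+$ is compact and convex with nonempty interior. It is downward closed: $0\le p\le q\in K$ implies $p\in K$.

The equation comes from production planning for $n$ products [8], [14]. We start the chain from its equilibrium distribution $\pi$ and write $z(t)=z(i(t))$ for the demand rate. A production rate $p(t)\in K$ gives the inventory and the cost

$$\frac{dx}{dt}=p(t)-z(t),\quad x(0)=0,\qquad J(p)=\limsup_{T\to\infty}\frac1T E\int_0^T h(x(t))\,dt. \tag{3}$$

Let $\lambda(K)$ be the infimum of $J$ over controls adapted to the chain. Let $\lambda_0(K)$ be the infimum over all measurable controls, which may use the whole future of the chain.

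Ohashi [11] treats $n=1$ and $K=[0,k]$ with a general convex cost, and obtains a classical solution of (1) and an optimal feedback. He assumes that $k$ exceeds every demand rate. For the cost (2) this makes $\lambda=\lambda_0=0$, so that a forecast is worthless. When capacity does not cover peak demand, a forecast can be very valuable, and we ask how much extra capacity makes up for not having one.

Let $R(n,s)$ be the least constant such that

$$\lambda(sK)\le R(n,s)\,\lambda_0(K)$$

for all $n$-product systems with $\lambda_0(K)<\infty$. We prove that there are absolute constants $c,C>0$ such that, for $n\ge2$,

$$R(n,s)\le C\Big(1+\frac{n\log n}{s^3}\Big)\qquad\text{if } s\ge2, \tag{4}$$

$$R(n,s)\ge \frac{c\,n}{s^3\log n}\qquad\text{if } s\ge1\text{ and the right side is at least }1. \tag{5}$$

Thus a capacity factor of order $(n\log n)^{1/3}$ gives a bounded ratio, and a factor $o((n/\log n)^{1/3})$ does not. We also show that $R(n,s)\le ns/(s-1)$ for $s>1$, and that $R(1,1)=\infty$.

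The upper bounds hold for every bounded demand process and for all horizons at once. For large $s$ the control comes from a minimax argument and is not explicit. The systems in (5) have very many states and widely spread coefficients $c_j$. A gap of order $\log^2n$ remains between (4) and (5).

Sethi, Suo, Taksar and Yan [13] solved a multi-product average cost Bellman equation in the sense of directional derivatives. The quantity $\lambda_0$ is a perfect information relaxation [3]. Trading speed for knowledge of the future goes back to Kalyanasundaram and Pruhs [7].

The closest work concerns the polytope scheduling problem of Im, Kulkarni and Munagala [6]. There, constant speed gives a bounded ratio for special polytopes [4], [6]. For a polytope with $D$ constraints, speed $O(\log D)$ suffices [17], and [6], [17] also give lower bounds on the speed. In our problem the number of constraints is unrestricted, and the informed planner may produce ahead of demand. Moreover, approximating a convex body in $\mathbb R^n$ within a constant factor can require $\log D$ of order $n$. These results therefore do not give the dependence on $n$ in (4) and (5).

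Our method is to estimate the shadow price of inventory, which corresponds to $-\nabla v$ in (1). The main step is Lemma 3.1. We keep a random sample of the products that the informed planner is making. At each time scale, the gain from foresight is then paid for either by the entropy of the sample or by the increase of a bounded maximum. The entropy count is in the spirit of correlation rounding [12].

Prices are constructed in § 2 and estimated in § 3. The upper bounds follow in § 4, and § 5 contains the examples for the lower bounds. Throughout, $C$ denotes an absolute constant.

## 2 Existence of prices

Until the end of the proof of Theorem 4.1, $(\mathcal F_t)$ is any filtration satisfying the usual conditions, and $z(t)$ is any bounded progressively measurable process in $\mathbb R^n_+$. Let $\mathcal P(sK)$ be the set of progressively measurable controls with values in $sK$. It is convex and weakly compact in $L^2(e^{-t}dt\otimes P)$. Put

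$$\sigma(g)=\max_{p\in K}g\cdot p .$$

This function is sublinear and nondecreasing, and $\sigma(g)=\sigma(g^+)$.

We use the minimax theorem [15] in the following form. On a product of compact convex sets, $\min\max=\max\min$ for a function that is convex and lower semicontinuous in the minimizing variable, and concave and upper semicontinuous in the other.

Let $\zeta>0$ be a random horizon with finitely many values, independent of $\mathcal F_\infty$. Let $(\mathcal G_t)$ be the smallest filtration satisfying the usual conditions that contains $(\mathcal F_t)$ and makes $\zeta$ a stopping time. A *price* is a bounded right continuous $(\mathcal G_t)$-adapted process $g(t)\in\mathbb R^n_+$ such that

$$g(t)=0\ \text{ for }t\ge\zeta,\qquad g_j(t)+c_jt\ \text{ is a submartingale for each }j. \tag{6}$$

**Theorem 2.1** *For every $s>0$ there is a price $g$ such that*

$$\min_{p\in\mathcal P(sK)}E\int_0^\zeta h(x)\,dt\le E\int_0^\infty\big(g\cdot z-s\sigma(g)\big)\,dt .$$

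Proof. Put $\beta(t)=P(\zeta>t)$. The expected cost is the maximum of $-E\int\beta\,\xi\cdot x\,dt$ over the $(\mathcal F_t)$-progressive processes $\xi$ with $|\xi_j|\le c_j$. By the minimax theorem and Fubini's theorem, there is one such $\xi$ for which the minimal cost equals

$$\min_{p\in\mathcal P(sK)} E\int_0^\infty\gamma\cdot(z-p)\,dt=E\int_0^\infty\big(\gamma\cdot z-s\sigma(\gamma)\big)\,dt. \tag{7}$$

Here $\gamma(t)$ is a right continuous version of $E[\int_t^\infty\beta\xi\,du\mid\mathcal F_t]$. By independence,

$$\hat g(t):=1_{\{t<\zeta\}}\frac{\gamma(t)}{\beta(t)}=E\Big[\int_t^\infty1_{\{u<\zeta\}}\xi(u)\,du\ \Big|\ \mathcal G_t\Big],$$

and the right side of (7) is unchanged when $\gamma$ is replaced by $\hat g$.

The process $\hat g_j+c_jt$ is a submartingale, and so is its maximum with $c_jt$. Hence $g=\hat g^+$ is a price. Replacing $\hat g$ by $g$ does not decrease the right side of (7), since $z\ge0$. ∎

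## 3 Properties

Let $n\ge2$. We call a measurable function $q(t)\in K$ *$m$-sparse* if $q(t)$ has at most $m$ nonzero coordinates for each $t$, and each coordinate takes at most $n$ different nonzero values.

We begin with a deterministic inequality. Divide a half-open interval $I_0$ into 32 equal parts, divide each part in the same way, and so on. Write $\hat I$ for the parent of an interval $I\ne I_0$ of this tree.

**Lemma 3.1** *Let $a_1,\dots,a_n>0$. For each $I\neq I_0$ let $X_I$ be a vector whose $j$-th coordinate is either $0$ or $a_j|I|$, and put $\gamma(t)=\sum_{I\ni t}X_I$. Then every $m$-sparse $q$ satisfies*

$$\sum_I\int_{\hat I}X_I\cdot q(t)\,dt\le C\sqrt{m\log n}\int_{I_0}\sigma(\gamma(t))\,dt. \tag{8}$$

Proof. We may assume that $m\ge1$ and, by monotone convergence, that only finitely many $X_I$ are nonzero. In Steps 1 and 2 we suppose that $\sigma(\gamma)\le1$ everywhere, and we bound the left side of (8) by $C\sqrt{m\log n}\,|I_0|$.

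*Step 1. Two telescoping sums.* Fix $0<\rho\le1$ and choose $t$ uniformly in $I_0$. Form a random vector $S\in K$ from $q(t)$ by keeping each coordinate independently with probability $\rho$ and replacing the others by zero. Let $E_I$ denote expectation given $t\in I$, and let $P_I$ be the corresponding law of $S$. Define

$$f(I,S)=\max_{u\in I}\sum_{I'\subsetneq I,\ I'\ni u}S\cdot X_{I'},\qquad \Delta_I(S)=f(\hat I,S)-f(I,S).$$

Then

$$f(\hat I,S)\ge S\cdot X_I+f(I,S),\qquad\text{so that}\quad \Delta_I(S)\ge S\cdot X_I\ge0. \tag{9}$$

Along the intervals containing $t$, the $\Delta_I(S)$ add up to $f(I_0,S)\le1$. Hence

$$\sum_I|I|\,E_I\Delta_I\le|I_0|. \tag{10}$$

We can regard $S$ as a subset of a set of at most $n^2$ pairs (coordinate, value), with $E|S|\le\rho m$. The weights $n^{-2|S|}$ of all subsets have sum at most $(1+n^{-2})^{n^2}\le e$. By Gibbs' inequality, the entropy of $S$ satisfies $H(P_{I_0})\le1+2\rho m\log n$.

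Let $\kappa_I$ be the relative entropy of $P_I$ with respect to $P_{\hat I}$. For every interval $I'$,

$$\sum_{\hat I=I'}|I|\kappa_I=|I'|H(P_{I'})-\sum_{\hat I=I'}|I|H(P_I).$$

Therefore

$$\sum_I|I|\,\kappa_I\le(1+2\rho m\log n)\,|I_0|. \tag{11}$$

*Step 2. Comparison of siblings.* Fix $I$ and $I'$, possibly equal, with the same parent. Let $S^\circ$ be $S$ with the coordinates in the support of $X_I$ set to zero. For such a coordinate $j$, any chain of intervals shorter than $I$ contributes at most $a_j|I|/31$ to $\gamma_j$. Thus, for $I''=I$ and for $I''=I'$,

$$f(I'',S^\circ)\le f(I'',S)\le f(I'',S^\circ)+\tfrac1{31}S\cdot X_I .$$

Put $\psi(S^\circ)=(f(I',S^\circ)-f(I,S^\circ))^+$. By (9),

$$\Delta_{I'}(S)\ge S\cdot X_I+f(I,S)-f(I',S)\ge\tfrac{30}{31}S\cdot X_I-\psi(S^\circ),$$

$$\Delta_I(S)\ge f(I',S)-f(I,S)\ge f(I',S^\circ)-f(I,S^\circ)-\tfrac1{31}\Delta_I(S).$$

Consequently, for every value of $S$,

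$$S\cdot X_I\le2\Delta_{I'}(S)+2\psi(S^\circ),\qquad\psi(S^\circ)\le2\Delta_I(S). \tag{12}$$

Let $\mu$ and $\mu'$ be the laws of $S^\circ$ under $P_I$ and $P_{I'}$. Put $\theta=\min(1,\mu/\mu')$ on the support of $\mu'$, so that $\theta\mu'\le\mu$. Given $t$, the variables $S^\circ$ and $S\cdot X_I$ are independent. So (12) gives

$$\rho\,E_{I'}[\theta(S^\circ)\,q(t)\cdot X_I]=E_{I'}[\theta(S^\circ)\,S\cdot X_I]\le2E_{I'}\Delta_{I'}+4E_I\Delta_I . \tag{13}$$

The squared Hellinger distance $\sum(\sqrt{\mu_1}-\sqrt{\mu_2})^2$ of two laws is at most their relative entropy, and relative entropy does not increase under the map $S\mapsto S^\circ$. Comparing both $\mu$ and $\mu'$ with the law of $S^\circ$ under $P_{\hat I}$, we get

$$E_{I'}(1-\sqrt\theta)^2\le\sum(\sqrt{\mu'}-\sqrt\mu)^2\le2\kappa_I+2\kappa_{I'} . \tag{14}$$

Now $1\le2\theta+2(1-\sqrt\theta)^2$ and $0\le q(t)\cdot X_I\le1$. Hence (13) and (14) yield

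$$E_{I'}[q(t)\cdot X_I]\le\frac1\rho\big(4E_{I'}\Delta_{I'}+8E_I\Delta_I\big)+4\kappa_I+4\kappa_{I'} .$$

Multiply by $|I'|=|I|$ and sum over all ordered pairs of siblings. By (10) and (11), the left side of (8) is at most

$$32\big(12/\rho+8+16\rho m\log n\big)\,|I_0| .$$

The choice $\rho=\min(1,(m\log n)^{-1/2})$ gives the bound stated at the beginning.

*Step 3. The general case.* Say that an interval $I$ with $X_I\ne0$ has class $k$ if

$$2^{k-1}<\sigma\Big(\sum_{I'\supseteq I}X_{I'}\Big)\le2^k .$$

If we retain only the vectors of class $k$, their sum $\gamma^k$ satisfies $\sigma(\gamma^k)\le2^k$ everywhere.

The maximal intervals among the parents of intervals of class $k$ are disjoint. Each has a child contained in $\{\sigma(\gamma)>2^{k-1}\}$, so their total length is at most $32\,|\{\sigma(\gamma)>2^{k-1}\}|$. Apply Steps 1 and 2 in each of them to the vectors $2^{-k}X_I$ of class $k$. Since $\sum_k2^k|\{\sigma(\gamma)>2^{k-1}\}|\le4\int\sigma(\gamma)\,dt$, summation over $k$ proves (8). ∎

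Next we construct a Lipschitz substitute for a price $g$, which is allowed to depend on the future. Fix $r\ge1$ and put $a_j=rc_j$. For $t\ge0$ define

$$\tau_j(t)=\inf\{u\ge0:\ g_j(t+u)\le a_ju\},\qquad G_j(t)=a_j\sup_{t'\ge0}\big(\tau_j(t')-|t-t'|\big).$$

Since $\tau_j(t'+\varepsilon)\ge\tau_j(t')-\varepsilon$ for $\varepsilon\ge0$, the supremum may be taken over rational $t'$. Thus $G$ is measurable. We extend $g$ by zero to negative times.

**Lemma 3.2** *The function $G_j$ is nonnegative and $a_j$-Lipschitz, vanishes for $t\ge\zeta$, and satisfies*

$$g_j(t)\le2E[G_j(t)\mid\mathcal G_t]. \tag{15}$$

*If $G_j(t)>0$, there are an integer $k$ with $2^k\le\zeta$ and a half-open interval $U\subset[t-6\cdot2^k,\,t+6\cdot2^k]$ such that*

$$|U|=2^k,\qquad g_j\ge a_j2^k\ \text{ on }U,\qquad G_j(t)\le4a_j2^k. \tag{16}$$

Proof. The first three properties follow from the definition and from $\tau_j(t)\le(\zeta-t)^+$.

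The time $t+\tau_j(t)$ is a bounded stopping time, and $g_j(t+\tau_j(t))\le a_j\tau_j(t)$ by right continuity. Optional stopping in (6) gives

$$g_j(t)\le(a_j+c_j)E[\tau_j(t)\mid\mathcal G_t].$$

This implies (15), because $c_j\le a_j$ and $a_j\tau_j\le G_j$.

Suppose that $G_j(t)>0$. Among the $t'$ with $\tau_j(t')>|t-t'|$, choose one for which the integer $k$ defined by $2^{k+1}\le\tau_j(t')<2^{k+2}$ is largest. Then $U=[t'+2^k,t'+2^{k+1})$ has the required properties. ∎

**Lemma 3.3** *For each sample path and every $m$-sparse $q$,*

$$\int_0^\infty G\cdot q\,dt\le C\sqrt{m\log n}\int_0^\infty\sigma(g)\,dt .$$

Proof. We average over translated dyadic grids, as in [5]. Extend $q$ by zero to negative times. Take an integer $k_0$ with $2^{k_0}\ge16\zeta$, and let $\vartheta$ be uniform in $[0,2^{k_0})$. Consider the intervals $I=\vartheta+2^k[l,l+1)$ with $k,l\in\mathbb Z$. Let $\hat I$ be the grid interval of length $32|I|$ that contains $I$.

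Put $(X_I)_j=a_j|I|$ if $g_j\ge2a_j|I|$ throughout $I$, and $(X_I)_j=0$ otherwise. Summing a geometric series, we get $\sum_{I\ni t}X_I\le g(t)$.

Suppose that $G_j(t)>0$, and take $k$ and $U$ from (16). The interval $U$ contains a grid interval $I$ of length $2^{k-1}$, and $G_j(t)\le8(X_I)_j$. The convex hull of $U\cup\{t\}$ has length at most $6\cdot2^k$. With probability at least $1/2$ it lies in one grid interval of length $2^{k+4}$, and then $t\in\hat I$. Hence

$$G(t)\le16\,E_\vartheta\sum_{I:\ t\in\hat I}X_I .$$

Separate the grid intervals according to $\log_2|I|$ modulo 5. Each of the five families splits into disjoint 32-ary trees. We take their roots longer than $\zeta$, so that every nonzero $X_I$ belongs to a proper descendant of a root. It remains to apply Lemma 3.1 to each tree. ∎

The next lemma shows that $G$ is seldom much larger than $g$ when $r$ is large.

**Lemma 3.4** *For each $j$,*

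$$E\int_0^\infty(G_j-8g_j)^+dt\le\frac Cr\,E\int_0^\infty g_j\,dt .$$

Proof. We omit the index $j$. For $H,u>0$, let $N(H,u)$ be the expected measure of the set of $t\ge0$ for which one of $g(t)$, $g(t+u)$ is less than $H/2$ and the other is at least $H$.

Let $\phi$ be the convex $C^1$ function that vanishes on $[0,H/2]$, has $\phi''=1$ on $(H/2,H)$, and is affine on $[H,\infty)$. The quantity

$$\phi(g(t+u))-\phi(g(t))-\phi'(g(t))\,\big(g(t+u)-g(t)\big)$$

is nonnegative, and it is at least $H^2/8$ on the set just described. We take its expectation and integrate over $t\ge0$. The first two terms together contribute at most zero. For the third we use (6) and $0\le\phi'(g)\le\frac H2\,1_{\{g>H/2\}}$. This gives

$$N(H,u)\le\frac{4cu}{H}\,E\,|\{t:g(t)>H/2\}| . \tag{17}$$

Put $H_k=a2^k$. If $G(t)>8g(t)$, then (16) provides $k$ such that $G(t)\le4H_k$ and $g(t)<H_k/2$. Moreover $g\ge H_k$ on an interval of length $2^k$ within distance $6\cdot2^k$ of $t$. Therefore, by (17),

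$$E\int_0^\infty(G-8g)^+dt\le\sum_k\frac{4H_k}{2^k}\int_0^{6\cdot2^k}N(H_k,u)\,du\le\frac{288}{r}\sum_kH_k\,E\,|\{g>H_k/2\}| .$$

The last sum is at most $4E\int g\,dt$. ∎

**Lemma 3.5** *There is an absolute constant $s_0\ge2$ with the following property. Let $s\ge s_0$, let $g$ be a price, and let $q$ be any measurable $K$-valued process. Put $y(t)=\int_0^t(q-z)\,du$. Then*

$$E\int_0^\infty\big(g\cdot z-s\sigma(g)\big)\,dt\le2\Big(1+\frac{s_0^3\,n\log n}{s^3}\Big)E\int_0^\zeta h(y)\,dt .$$

Proof. Let $\eta\ge1$, and construct $G$ with $r=1+n\log n/\eta^3$. Since $z$ is adapted, (15) gives $E\int g\cdot z\,dt\le2E\int G\cdot z\,dt$. We have $z=q-y'$, $y(0)=0$ and $G(\zeta)=0$. Integration by parts therefore gives

$$E\int g\cdot z\,dt\le2E\int G\cdot q\,dt+2rE\int_0^\zeta h(y)\,dt. \tag{18}$$

Let $\bar p$ maximize $\prod_jp_j$ over $K$; this is the proportionally fair point of $K$. The first order condition is $\sum_jq_j/\bar p_j\le n$ for all $q\in K$.

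Set $\tilde q_j=0$ when $q_j\le r\eta\,\bar p_j$. Otherwise let $\tilde q_j$ be $q_j$ rounded down to an integer multiple of $\bar p_j$, so that $q_j\le2\tilde q_j$. Then $\tilde q$ is $m$-sparse with $m=n/(r\eta)$, and $\sqrt{m\log n}\le\eta$. Moreover

$$G\cdot q\le2G\cdot\tilde q+8g\cdot q+r\eta\sum_j\bar p_j(G_j-8g_j)^+ .$$

Both $g\cdot q$ and $g\cdot\bar p$ are at most $\sigma(g)$. So Lemmas 3.3 and 3.4 give

$$E\int G\cdot q\,dt\le C_1\eta\,E\int\sigma(g)\,dt$$

with an absolute constant $C_1\ge1$. Insert this in (18), and take $s_0=2C_1$ and $\eta=s/s_0$. ∎

## 4 An application to ergodic control

For $T>0$ let $V_0(T)$ be the infimum of $E\int_0^Th(y)\,dt$ over all measurable $K$-valued controls $q$, where $y'=q-z$ and $y(0)=0$.

**Theorem 4.1** *Suppose that one of the following holds, where $C$ is a sufficiently large absolute constant:*

*(a) $n\ge1$, $s>1$ and $R=ns/(s-1)$;*

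*(b) $n\ge2$, $s\ge2$ and $R=C(1+n\log n/s^3)$.*

*Then there is a control $p\in\mathcal P(sK)$ such that*

$$E\int_0^Th(x)\,dt\le R\,V_0(T)\qquad\text{for all }T>0. \tag{19}$$

*In particular $\lambda(sK)\le R\,\lambda_0(K)$, and (4) holds.*

Proof. (a) We use the MaxWeight rule of [16]. Let $k_j=\max_{p\in K}p_j$ and $W=\operatorname{diag}(c_j/k_j)$. Choose $p(t)$ to minimize $Wx(t)\cdot p$ over $sK$.

In the inner product $x\cdot W\tilde x$, the closed loop equation is $x'+\partial\Psi(x)\ni-z$, where $\Psi(x)=s\sigma(-Wx)$. For a finite convex $\Psi$ and bounded $z$, such an equation has a unique absolutely continuous solution with $x(0)=0$, and $x(t)$ depends continuously on $z\in L^1(0,t)$ [2, Chapter III]. Hence $p\in\mathcal P(sK)$.

When $x_j>0$ the rule gives $p_j=0$, so $x\le0$ at all times. It follows that $\sigma(-Wx)\ge\max_jc_j|x_j|\ge h(x)/n$. For any $K$-valued $q$ we have $|p_j-q_j|\le sk_j$, and therefore

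$$\frac12\frac d{dt}\,(x-y)\cdot W(x-y)=Wx\cdot(p-q)-Wy\cdot(p-q)\le-(s-1)\sigma(-Wx)+s\,h(y).$$

Integration over $[0,T]$ gives (19).

(b) For $2\le s<s_0$ the assertion follows from (a). Let $s\ge s_0$, and let $R$ be the constant in Lemma 3.5. The functions

$$\Phi_T(p)=E\int_0^Th(x)\,dt-R\,V_0(T)$$

are convex and weakly lower semicontinuous on the compact set $\mathcal P(sK)$. So it suffices to satisfy (19) for finitely many horizons $T_1,\dots,T_N$. By the minimax theorem, it suffices in turn to show that

$$\min_p\sum_kw_k\Phi_{T_k}(p)\le0\qquad\text{for every probability vector }(w_k). \tag{20}$$

On a product space, let $\zeta$ be an independent horizon equal to $T_k$ with probability $w_k$. On $\{\zeta=T_k\}$ let $q$ be an $\varepsilon$-optimal control for $V_0(T_k)$. Theorem 2.1 and Lemma 3.5 bound the left side of (20) by $R\varepsilon$. Letting $\varepsilon\to0$ proves (20), and hence (19).

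Finally, divide (19) by $T$ and let $T\to\infty$. We obtain $J(p)\le R\,J(q)$ for every measurable $K$-valued $q$. ∎

We now return to Markov demand. Lower bounds for $\lambda$ come from subsolutions of (1) that are affine in $x$, with gradient $-g(i)$. Averaging against $\pi$, as in [11], removes the term that depends on $i$ alone.

**Lemma 4.2** *If $g:Z\to\mathbb R^n$ satisfies $|Ag_j(i)|\le c_j$ for all $i$ and $j$, then*

$$\lambda(sK)\ge\mu:=\sum_i\pi_i\big(g(i)\cdot z(i)-s\sigma(g(i))\big).$$

Proof. Let $p\in\mathcal P(sK)$ with $J(p)<\infty$. By Dynkin's formula,

$$E[g(i(T))\cdot x(T)]=E\int_0^T\big(g\cdot(p-z)+x\cdot Ag\big)\,dt\le-\mu T+E\int_0^Th(x)\,dt .$$

Since $J(p)<\infty$, the quantity $E|x(T)|$ is bounded along some sequence $T\to\infty$. Dividing by $T$ along this sequence gives $J(p)\ge\mu$. ∎

## 5 Examples

The first example shows that the exponents in (4) cannot be improved. It uses nested time scales, which are familiar from lower bounds in scheduling [9]. Each time slot is given bundles of products. The bundles are nearly disjoint, like the designs of [10], and this keeps the number of products small.

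**Theorem 5.1** *Let $s\ge1$ and $n\ge2$, and put*

$$L=\lceil48s\rceil,\qquad b=\lceil2L\log n\rceil,\qquad D=\Big\lfloor\frac n{2bL^2}\Big\rfloor .$$

*If $D\ge4$, there is an $n$-product system with $\lambda(sK)\ge LbD/8$ and $\lambda_0(K)\le Lb$. In particular (5) holds.*

Proof. *Step 1. Slots and bundles.* Put $M=2DL$ and $d_l=n^2M^{L-l}$ for $0\le l\le L$. A clock $k$ runs through the integers modulo $d_0$. Its *slot of level $l$* is $w_l(k)=\lfloor k/d_l\rfloor$, taken modulo $M^l$. For $1\le l\le L$, the *window* at $k$ consists of the slots

$$w_l(k)-D+1,\ \dots,\ w_l(k)+D .$$

It contains exactly one slot of each residue modulo $2D$. Its first $D-1$ slots are called *past* slots.

The products are the quadruples $(l,e,\beta,\nu)$, where $1\le l,\nu\le L$, $1\le\beta\le b$, and $e$ is a residue modulo $2D$. Such a product has cost coefficient $1/d_l$. There are $2DbL^2\le n$ of them, and we add products with coefficient $1/n^2$ to make the total $n$.

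For a slot $w$ of level $l\ge1$ and a *label* $\alpha\in\{1,\dots,L\}$, define the bundle

$$B(l,w,\alpha)=\{(l,\ w\bmod2D,\ \beta,\ \varphi(l,w,\alpha,\beta)):\ 1\le\beta\le b\},$$

where $\varphi$ takes values in $\{1,\dots,L\}$.

Given clock values $k$ and $k'$, let $w_l^*$ be the slot in the window at $k$ that is congruent to $w_l(k')$ modulo $2D$. We claim that $\varphi$ can be chosen so that

$$\sum_{l:\ (w_l^*,\alpha_l)\ne(w_l(k'),\alpha'_l)}\big|B(l,w^*_l,\alpha_l)\cap B(l,w_l(k'),\alpha'_l)\big|\le3b \tag{21}$$

for all $k,k'$ and all labels $\alpha_l,\alpha'_l$.

Choose the values of $\varphi$ independently and uniformly. The left side of (21) is then a sum of at most $Lb$ independent Bernoulli variables with mean $1/L$. By the exponential Markov inequality, it exceeds $3b$ with probability at most $\exp((\mathrm e-4)b)<\exp(-b)$. The condition depends on $k,k'$ only through their slots of level $L$. So the number of conditions is at most $(ML)^{2L}\le n^{2L}\le\exp(b)$, and the claim follows.

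*Step 2. The system.* A *configuration* is a set of the form $\bigcup_{l=1}^LB(l,w_l(k),\alpha_l)$. Let $K$ be the convex hull of the unit coordinate vectors and the indicator vectors of all subsets of configurations. This is a capacity set.

A state $i$ consists of the clock $k$ and a label $\alpha_{l,w}$ for each past slot $w$ of each level $l$. The clock advances by one at rate 1. When a slot ends, it receives an independent uniform label, and the oldest label of that level is dropped. This chain is irreducible, and $k$ is uniform under $\pi$.

With $\delta=1/(4n)$ and $\mathbf 1=(1,\dots,1)$, the demand is

$$z(i)=\delta\mathbf 1+\frac12\sum_{l=1}^L1_{B_l^-},\qquad B_l^-=B\big(l,\ w_l(k)-1,\ \alpha_{l,w_l(k)-1}\big).$$

*Step 3. The cost without a forecast.* For a past slot $w$ let $\chi_{l,w}$ be the indicator vector of $B(l,w,\alpha_{l,w})$. For any other slot of the window let it be the average over $\alpha$ of the indicator vectors of $B(l,w,\alpha)$. Put

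$$g(i)=\sum_{l=1}^L\ \sum_{w\text{ in the window}}\Big(D-\frac{|k-wd_l|}{d_l}\Big)\chi_{l,w},$$

where the distance is measured modulo $d_0$.

Each product occurs in at most one term. The coefficients lie in $[0,D]$ and change by $1/d_l$ at each tick. They are zero at the clock values where the slot enters and leaves the window. Drawing a label does not change the conditional mean of $\chi_{l,w}$. Hence $|Ag_j|\le c_j$.

The coefficient of the slot $w_l(k)-1$ is at least $D-2\ge D/2$. Therefore

$$g(i)\cdot z(i)\ge LbD/4. \tag{22}$$

Let $Q$ be the configuration with clock $k'$ and labels $\alpha'_l$. Apply (21) with $\alpha_l=\alpha_{l,w_l^*}$ when $w_l^*$ is a past slot, and average over $\alpha_l$ otherwise. A level omitted from (21) has overlap $b$. A level of the second kind is omitted with probability at most $1/L$. Thus

$$g(i)\cdot1_Q\le Db\,(3+1+N),$$

where $N$ is the number of levels $l$ at which $w_l(k')$ is a past slot at $k$.

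Call a level $l$ *early* if $(w_l(k)\bmod M)<D$. If $l$ is counted in $N$ and is not early, then $w_{l-1}(k')=w_{l-1}(k)$ and $w_l(k')\ne w_l(k)$. This holds for at most one $l$. So $N$ is at most one plus the number of early levels. The latter number does not depend on $k'$ and has mean $LD/M=1/2$ under $\pi$. Since also $0\le g_j\le D$, we obtain

$$\sum_i\pi_i\,\sigma(g(i))\le6Db. \tag{23}$$

By Lemma 4.2, (22) and (23),

$$\lambda(sK)\ge Db\,(L/4-6s)\ge LbD/8 .$$

*Step 4. The cost with a forecast.* The labels are independent of the ticks, and the informed planner knows them in advance. Let $B_l$ be the bundle of the current slot of level $l$, with the label that this slot will receive. Put $r_l=k\bmod d_l$, and

$$q^0=\frac12\sum_l1_{B_l},\qquad Y=\frac12\sum_l\big(r_l1_{B_l}+(d_l-r_l)1_{B_l^-}\big).$$

Then $h(Y)=Lb/2$, and each tick changes $Y$ by exactly $q^0-z+\delta\mathbf 1$. Hence $Y(t)-\int_0^t(q^0-z+\delta\mathbf 1)\,du$ is a martingale for the filtration generated by all the labels and the ticks up to time $t$. Its coordinates have jumps of size at most $1/2$, at rate at most 1.

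Let $\operatorname{cl}(u)=\max(-1,\min(u,1))$. Use the control

$$q_j=q^0_j+\delta-\delta\operatorname{cl}(y_j-Y_j),\qquad y'=q-z,\quad y(0)=0 .$$

It lies in $K$, because $0\le q\le q^0+\mathbf 1/(2n)$ and both $2q^0$ and $\mathbf 1/n$ belong to $K$. The error $\xi=y-Y$ satisfies

$$\frac d{dt}E\xi_j^2\le-2\delta\,E[\xi_j\operatorname{cl}(\xi_j)]+\frac14\le-2\delta\,(E|\xi_j|-1)+\frac14 .$$

So the upper limit of the time averages of $E|\xi_j|$ is at most $1+n/2$. Since $c_j\le1/n^2$, we conclude that $\lambda_0(K)\le Lb/2+1\le Lb$.

It follows that $R(n,s)\ge D/8$. Since $2bL^2\le Cs^3\log n$, this gives (5) for a sufficiently small $c$. ∎

The second example shows that some extra capacity is needed even for one product. Take

$$K=[0,1],\qquad h(x)=|x|,\qquad Z=\{1,2,3\},\qquad(z(1),z(2),z(3))=(0,2,1).$$

Let the chain make the transitions $1\to2\to3\to1$ at the rates $\varepsilon,1,\varepsilon$, where $0<\varepsilon\le1/2$. Then $\pi=(1,\varepsilon,1)/(2+\varepsilon)$. For $g=(0,1/\varepsilon,1/\varepsilon)$ we have $Ag=(1,0,-1)$, and Lemma 4.2 gives

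$$\lambda(K)\ge\frac1{2+\varepsilon}.$$

An informed planner can produce as late as possible. This gives the stationary inventory

$$\bar y(t)=\sup_{u\ge t}\int_t^u(z-1)\,dt',$$

for which $\bar y'+z\in[0,1]$ almost everywhere. In the states 1 and 3, $\bar y$ has the law of the stationary waiting time in an M/M/1 queue with arrival rate $\varepsilon$ and service rate 1. Its mean is $\varepsilon/(1-\varepsilon)$. In the state 2 the mean is larger by 1. Hence $E\bar y\le3\varepsilon$.

The path $\min\{\bar y(t),\int_0^t(1-z)\,du\}$ is feasible and starts at zero. The mean demand is less than 1, so the expected negative part of the integral tends to zero, by the exponential large deviation bound for finite Markov chains. Therefore $\lambda_0(K)\le3\varepsilon$. Letting $\varepsilon\to0$, we obtain $R(1,1)=\infty$, whereas $R(1,s)\le s/(s-1)$ for every $s>1$ by Theorem 4.1.
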